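# How far can a structural variable be extrapolated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability $p_n$ that a sum of heavy-tailed losses exceeds a very high level can be estimated from the $n$ observed loss vectors or, in the structural variable approach, from their sums alone. We determine how much the second approach loses. If the extreme value indices differ and all components matter at the failure level, then no estimator based on the sums is consistent for $np_n=O(1)$, even if the margins are known. If the indices differ by at most $\delta_n\to0$, we find the exact exponent of the minimax relative error, in any dimension. With $k$ usable extremes and $\delta_n\log k$ bounded away from zero, consistent extrapolation from the sums is possible if and only if $(np_n)^{\delta_n/2}/\delta_n\to\infty$. The multivariate estimator has relative error of order $k^{-1/2}\log(k/(np_n))$ whatever the indices are. We also characterize the systems of linear aggregates that permit extrapolation.

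*Keywords:* analytic continuation; failure set; minimax rate; multivariate extremes; out of sample extrapolation; structural variable

## 1. Introduction

### 1.1. Motivation

Let $X_1,\dots,X_d\ge0$ be the losses that one event causes in $d$ lines of business, net of quota reinsurance, and let $V=X_1+\dots+X_d$. A reinsurer with retention $R$ wants to know
$$p:=P\{V>R\}.$$
If $np$ is bounded, where $n$ is the sample size, this probability must be found by extrapolation.

There are two established ways to do so. Drees and de Haan [7], who start from this example, fit the margins and use the homogeneity of the exponent measure to move the failure set into the sample cloud. The *structural variable approach* discards the components and treats the totals as a univariate sample. It is simpler, and it is the only option if just the totals were recorded. One would like to know whether it loses anything essential, that is, whether multivariate extreme value theory is needed for such a problem at all.

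We answer this question by determining the accuracy of the best estimator based on the totals. The answer depends on the spread $\delta$ of the extreme value indices. For $p=1/(2n)$ and $k$ usable extremes it is as follows.

| Spread of the indices | Minimax relative error from the totals |
|---|---|
| $\delta>0$ fixed | bounded away from $0$ |
| $1/\log k\ll\delta\ll1$ | $\exp\{-(0.3230\ldots+o(1))/\delta\}$ |
| $\delta\log k\to$ a positive constant | $k^{-\tau+o(1)}$, with $\tau<1/2$ determined in Section 2.3 |

In all three cases the multivariate estimator attains the order $k^{-1/2}\log k$.

### 1.2. Extreme value approximations

For $t>0$ and $x\in\mathbb R^d$ write $t^\gamma x:=(t^{\gamma_j}x_j)_{1\le j\le d}$, where $\gamma_j>0$ is the extreme value index of $X_j$. We use exponent measures on the original scale. These are measures $\nu$ on $[0,\infty)^d\setminus\{0\}$ with
$$\nu(t^\gamma B)=t^{-1}\nu(B),\qquad \nu\{x\mid x_j>\sigma_j\}=1, \tag{1.1}$$
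for some scale parameters $\sigma_j>0$. The usual threshold model is the following.

**(M)** $P\{X\in B\}=\nu(B)$ for all Borel subsets $B$ of the region $\{x\mid x_j>\sigma_j(n/k)^{\gamma_j}\text{ for some }j\}$.

Nothing is assumed below the thresholds, and $\nu$ need not be smooth. Taking the approximation to be exact makes our lower bounds stronger, because they cannot be attributed to model bias.

By (1.1), $\nu$ is the image of $r^{-2}dr\,\Phi(dw)$ under $(r,w)\mapsto r^\gamma w$, for a finite spectral measure $\Phi$ on the unit simplex (cf. [3], Section 6.1). Let $\rho(v,w)$ be the positive solution of $\sum_jw_j\rho^{\gamma_j}=v$. Then
$$Q(v):=\nu\Big\{x\Bigm|\sum_jx_j>v\Big\}=\int\frac{\Phi(dw)}{\rho(v,w)},\qquad v>0. \tag{1.2}$$

We fix $d\ge2$ and $0<\gamma_-<\gamma_+$, and consider indices in $[\gamma_-,\gamma_+]$. Put $c_0:=d^{-1/\gamma_-}$ and $v_0:=\sum_j\sigma_j(n/k)^{\gamma_j}$. Under (M), $P\{V>v\}=Q(v)$ for $v\ge v_0$. One of the summands of $v_0$ is at least $v_0/d$, so $Q(v_0)\ge c_0k/n$. Hence
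$$P\{V>v\}=Q(v)\quad\text{whenever one of these numbers is less than }c_0k/n. \tag{1.3}$$

### 1.3. Construction of the estimators

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of $X$, with totals $V^{(i)}$.

For the multivariate estimator, let $X_j^*$ be the $(\lfloor k/2\rfloor+1)$th largest observation in coordinate $j$, and let $\hat\gamma_j$ be the corresponding Hill estimator. Define the blow-up factor $\hat c$ by $\sum_j\hat c^{\hat\gamma_j}X_j^*=R$, and put
$$\hat p_n:=\frac1{n\hat c}\,\#\Big\{i\Bigm|\sum_j\hat c^{\hat\gamma_j}X_j^{(i)}>R\Big\}. \tag{1.4}$$
This is the estimator of [7], specialized to Pareto tails.

For an estimator based on the totals, let $N(v):=\#\{i\mid V^{(i)}>v\}$. Call a function $Q$ of the form (1.2) *compatible* if its indices differ by at most $\delta$, if $Q(R)\le1/n$, and if
$$|N(v)-nQ(v)|\le\omega\,(nQ(v))^{1/2}\big(1+\log(nQ(v))\big)\quad\text{whenever }1\le nQ(v)\le c_0k. \tag{1.5}$$
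Here $\omega$ is a sufficiently large absolute constant. Put
$$\tilde p_n:=\sup\{Q(R)\mid Q\text{ compatible}\},\qquad\sup\varnothing:=0. \tag{1.6}$$
This estimator uses the fact that $V$ is a sum. We show that its exponent is optimal.

### 1.4. Earlier work

Coles and Tawn [2] advocated the multivariate approach in structural design, pointing out that the tail of a structural variable may change beyond the data. Bruun and Tawn [1] compared the two approaches for coastal flooding. Asymptotic theory for the multivariate approach is due to de Haan and Sinha [4] and Drees and de Haan [7]; see [10] for an approach in higher dimensions. Section 1.4 of [7] discusses the structural variable approach and gives qualitative reasons for preferring the multivariate one.

These comparisons concern particular procedures. We know of no earlier bound that applies to all estimators based on the structural variable. The known minimax results concern other targets: the tail index [9], the stable tail dependence function [8] and the spectral measure [17].

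Several of our tools are borrowed. Bounding the risk by a modulus of continuity goes back to Donoho and Liu [6]. Polyanskiy and Wu [12] evaluate such moduli by complex analysis. The accuracy of analytic continuation from noisy data is studied in [5, 15]. The gamma function formula behind Lemma 3.3 is due to Mellin [11].

### 1.5. Outline

Section 2 states the results, first for fixed indices, then for nearly equal indices, and finally for vector-valued and nonlinear structural variables. Section 3 contains the proofs.

## 2. Main results

### 2.1. Conditions and the multivariate benchmark

We impose the following condition on $k=k_n$ and on the order $p_n$ of the failure probability.

**(S)** $k\to\infty$, $k\le n^{1-\vartheta}$ for some $\vartheta>0$, and $np_n=o(k)$.

Let $\mathcal P_n(\delta)$ be the class of laws that satisfy (M) with
$$\gamma_j\in[\gamma_-,\gamma_+],\qquad\max_j\gamma_j-\min_j\gamma_j\le\delta,\qquad p_n\le p\le2p_n.$$
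The scale parameters are free, so every component may be relevant at the level $R$.

Let $r_n(\delta)$ be the infimum of all $r>0$ for which some estimator $T_n=T_n(V^{(1)},\dots,V^{(n)})$ satisfies
$$\sup_{P\in\mathcal P_n(\delta)}P\{|T_n/p-1|>r\}\le1/4 .$$

The following benchmark is essentially the rate found in [7]. We include a proof because we need it uniformly over the present class.

**Proposition 2.1.** *Under* (S), *uniformly over $\mathcal P_n(\gamma_+-\gamma_-)$,*
$$\log\frac{\hat p_n}{p}=O_P\Big(k^{-1/2}\log\frac{k}{np_n}\Big).$$

### 2.2. Different extreme value indices

In the asymptotic framework of [7] the distribution is fixed, and the failure set is a growing multiple of a fixed set after marginal standardization. For linear failure sets this means that
$$X=d_n^{-\gamma}Y,\qquad R=1,\qquad d_n\to\infty, \tag{2.1}$$
where $Y$ has a fixed law $P_0$ on $[0,\infty)^d$. Thus the quotas keep the contributions of the lines comparable at the retention. We assume:

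**(R1)** $tP_0\{t^{-\gamma}Y\in B\}\to\nu(B)$ as $t\to\infty$, for all $\nu$-continuous sets $B$ bounded away from the origin. Here $\nu$ satisfies (1.1).

**(R2)** There are $c,t_0>0$ and an open ball $O$ with closure in $(0,\infty)^d$ such that $tP_0\{t^{-\gamma}Y\in B\}\ge c\,\mathrm{Leb}(B)$ for all Borel sets $B\subset O$ and all $t\ge t_0$.

Condition (R2) holds, for example, if the rescaled densities converge uniformly to a positive continuous limit near one point. Write $p_n(P)$ for the failure probability when $Y$ has law $P$. By (R1), $d_np_n(P_0)$ has a positive finite limit.

**Theorem 2.2.** *Assume* (R1) *and* (R2), *and suppose that the indices are not all equal. Then there are a signed measure $\mu$ and constants $\varepsilon_0,C>0$ and $\xi\ne0$, none depending on $n$, such that the following holds for $|\varepsilon|\le\varepsilon_0$.*

1. *$P_\varepsilon:=P_0+\varepsilon\mu$ is a probability law that satisfies* (R1) *and has the same marginal distributions as $P_0$.*
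2. *$p_n(P_\varepsilon)/p_n(P_0)=1+\varepsilon(\xi+o(1))$.*
3. *The $\chi^2$-divergence of the law of $V$ under $P_\varepsilon$ from its law under $P_0$ is at most $C\varepsilon^2/d_n$.*

*Hence, if $np_n(P_0)=O(1)$, no estimator based on the totals is ratio consistent under both $P_0$ and $P_{\varepsilon_0}$. If $np_n(P_0)\to0$, the total variation distance between the two laws of $(V^{(1)},\dots,V^{(n)})$ tends to $0$.*

The two laws are fixed, so this is more than a failure of uniformity. The measure $\mu$ is exactly homogeneous outside a bounded set, so stronger second order conditions do not help. Exact knowledge of the margins does not help either, although in [7] the margins account for the leading error term.

**Corollary 2.3.** *Under* (S), *for every fixed $\delta>0$,*
$$r_n(\delta)\asymp\min\{1,(np_n)^{-1/2}\}.$$

In the minimax sense, then, no extreme value analysis of the totals improves on the rate of the observed failure frequency.

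### 2.3. Nearly equal indices: the exact exponent

If all indices are equal, then $V$ has a Pareto tail under (M), and univariate methods work. We now describe the transition between this case and Corollary 2.3.

Let $\mathbb H:=\{q\in\mathbb C\mid\operatorname{Re}q>0\}$. For $\beta\in(1,\infty]$, call a function $U$ *admissible* if it is non-negative and superharmonic on $\mathbb H$ and satisfies $U(q)\ge\log q$ for all real $q$ with $1\le q\le\beta$. Define
$$E_\beta(q):=\inf\{U(q)\mid U\text{ admissible}\}.$$
Lemma 3.1 shows that $E_\beta(a)\asymp a$ and $E_\beta(a)<\log\beta$ for $0<a\le1$, and that
$$E_\infty(a)=\frac2\pi\int_0^{a/2}\frac{\arcsin t}{t}\,dt,\qquad0<a\le2. \tag{2.2}$$

**Theorem 2.4.** *Assume* (S), *$np_n\le1/2$, $\delta_n\to0$ and $k^{\delta_n/2}\to\beta\in(1,\infty]$. Put $a_n:=(np_n)^{\delta_n/2}$.*

1. *If $a_n/\delta_n$ is bounded, then $\liminf r_n(\delta_n)>0$.*
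2. *If $a_n/\delta_n\to\infty$, then*
$$\log r_n(\delta_n)=-(1+o(1))\,\frac{E_\beta(a_n)}{\delta_n},$$
*and the estimator $\tilde p_n$ attains this exponent.*

*The lower bounds are proved with two laws that have the same parameters $\gamma_j$ and $\sigma_j$. So they persist if these parameters are revealed to the statistician.*

**Corollary 2.5.** *Assume* (S), *$np_n\le1/2$, $\delta_n\le\gamma_+-\gamma_-$ and $\liminf\delta_n\log k>0$. Then*
$$r_n(\delta_n)\to0\quad\Longleftrightarrow\quad\frac{(np_n)^{\delta_n/2}}{\delta_n}\to\infty .$$

Thus the totals can be extrapolated until $\log(1/(np_n))$ reaches about $(2/\delta_n)\log(1/\delta_n)$, however large $k$ is. The multivariate estimator remains consistent as long as $\log(1/(np_n))=o(k^{1/2})$.

The exponent does not depend on the dimension. For $p_n=1/(2n)$ and $\beta=\infty$ its constant is $E_\infty(1)=0.3230\ldots$, which is the Mahler measure of $1+x+y$ (see [14]). For finite $\beta$ the theorem gives $r_n=k^{-\tau+o(1)}$ with $\tau=E_\beta(1)/(2\log\beta)<1/2$.

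The extremal problem arises as follows. Label the level that is exceeded by about $q^{2/\delta}$ observations with $q$. The usable data then occupy $[1,\beta]$, their relative noise at $q$ is $q^{-1/\delta}$, and the retention lies at $q=a_n$. In this coordinate, the normalized tail of $V$ extends analytically to $\mathbb H$. Lemma 3.3 shows conversely that, up to regularity at the boundary, every bounded analytic perturbation can be produced by changing the spectral measure.

### 2.4. Other structural variables

We return to the setting (2.1). Suppose first that several linear aggregates $MX$ are recorded, where $M$ is a fixed matrix whose row space contains $(1,\dots,1)$.

For $v\in\mathbb R^d\setminus\{0\}$, let $v^*$ be the vector obtained as follows. Among the non-zero coordinates of $v$, keep those with the largest extreme value index, and set all others to $0$.

**Theorem 2.6.** *Assume* (R1) *and* (R2).

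1. *If $\sum_jv_j^*\ne0$ for some $v\in\ker M\setminus\{0\}$, then the conclusions of Theorem 2.2 hold with $MX$ in place of $V$.*
2. *Otherwise there is a ratio consistent estimator that depends only on $\gamma$, $d_n$ and $MX^{(1)},\dots,MX^{(n)}$. It is the same for all laws satisfying* (R1).

*In particular, for $np_n=O(1)$ the smallest number of aggregates that permits consistent estimation equals the number of distinct indices. Totals over groups of lines suffice if and only if all lines within each group have the same index.*

The obstruction is not specific to sums.

**Theorem 2.7.** *Assume* (R1) *and* (R2). *Let $h$ be smooth on $[0,\infty)^d$ with positive first partial derivatives, $h(0)<1$ and $h(x)\to\infty$ as $|x|\to\infty$. Define $g(x)>0$ by $h(g(x)^{-\gamma}x)=1$. Suppose that $\gamma_j$ is the smallest index, that $\gamma_i>\gamma_j$, and that $\partial_i^N\partial_jg\not\equiv0$ on $O$ for every $N$. Then the conclusions of Theorem 2.2 hold for $V=h(X)$.*

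The last assumption only excludes the case that $\partial_jg$ is a polynomial in $x_i$.

We do not treat non-positive indices or the range $\delta_n\log k\to0$. Theorem 2.4 determines the exponent but not the factors of lower order.

## 3. Proofs

We first prove Proposition 2.1 and the results for fixed indices. Lemmas 3.1 and 3.2 then yield the upper bound in Theorem 2.4, and Lemma 3.3 prepares the lower bound. The letters $c,C$ denote positive constants that do not depend on $n$.

We use the following two-point bound. Suppose that two laws in $\mathcal P_n(\delta)$ have failure probabilities with $|p^{(1)}/p^{(0)}-1|=D\le1/2$, and that the corresponding samples of totals have total variation distance less than $1/2$. Then
$$r_n(\delta)\ge D/3, \tag{3.1}$$
because for $r<D/3$ the intervals $[(1-r)p^{(l)},(1+r)p^{(l)}]$, $l=0,1$, are disjoint. Recall also that $1+\chi^2$ is multiplicative under products and that total variation is at most $(\chi^2)^{1/2}$.

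For $\alpha>0$, $\kappa>1$ and $t\ge0$, let $y(t)\in(0,1]$ solve $y+ty^\kappa=1$, and put
$$G(t):=y(t)^{-\alpha}. \tag{3.2}$$
Then $1\le G(t)\le\min\{(1+t)^\alpha,\,2^\alpha+(2t)^{\alpha/\kappa}\}$, and $G(t)\sim t^{\alpha/\kappa}$ as $t\to\infty$.

### 3.1. The multivariate estimator

**Proof of Proposition 2.1.** With probability tending to $1$, each $X_j^*$ lies between $\sigma_j(n/k)^{\gamma_j}$ and $\sigma_j(4n/k)^{\gamma_j}$. On this event, $\hat\gamma_j/\gamma_j$ agrees with a mean of $\lfloor k/2\rfloor$ independent standard exponential variables. Hence $\hat\gamma_j/\gamma_j=1+O_P(k^{-1/2})$.

The set $\hat H:=\{x\ge0\mid\sum_j\hat c^{\hat\gamma_j}x_j>R\}$ is contained in $\bigcup_j\{x_j>X_j^*\}$, and it contains $\{x_j>dX_j^*\}$ for some $j$. So it lies in the region of (M), and $\nu(\hat H)\asymp k/n$.

Intersect the half-spaces with that region. This gives a Vapnik–Chervonenkis class whose envelope has second moment at most $dk/n$. By [16], Theorem 2.14.1, the expected maximal deviation of the empirical measure over this class is $O(k^{1/2}/n)$. Thus $\hat c\hat p_n=\nu(\hat H)(1+O_P(k^{-1/2}))$.

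Put $\epsilon:=|\log\hat c|\max_j|\hat\gamma_j/\gamma_j-1|$. Then $\hat c^{\hat\gamma_j}$ lies between $(\hat ce^{-\epsilon})^{\gamma_j}$ and $(\hat ce^{\epsilon})^{\gamma_j}$. Monotonicity, (1.1) and (1.3) give
$$e^{-\epsilon}\le\frac{\nu(\hat H)}{\hat cp}\le e^{\epsilon}.$$
It follows that $\log\hat c=\log(k/(np_n))+O(1+\epsilon)$. Therefore $\epsilon=O_P(k^{-1/2}\log(k/(np_n)))$, which proves the assertion. ∎

### 3.2. Fixed indices

**Proof of Theorems 2.2 and 2.6(1).** Theorem 2.2 is the case $M=(1,\dots,1)$ with $v=e_i-e_j$, where $\gamma_i>\gamma_j$.

In general, fix $v$ as in Theorem 2.6(1), and choose $i$ with $v_i^*\ne0$. The coordinates of $v$ sum to $0$, so $v\ne v^*$ and there is a $j$ with $\gamma_j<\gamma_i$. Let $\Delta$ be the smallest positive difference between two indices, and put $g(x):=1/\rho(1,x)$.

*Step 1: a non-vanishing derivative.* The function $g$ is real analytic near $[0,\infty)^d\setminus\{0\}$. It depends on the coordinates with index $\gamma_i$ only through their sum, so $\partial_{v^*}g=(\sum_lv_l^*)\partial_ig$.

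If all coordinates other than $x_i$ and $x_j$ vanish, then $g=x_j^\alpha G(x_ix_j^{-\kappa})$ with $\alpha=1/\gamma_j$ and $\kappa=\gamma_i/\gamma_j$. Lagrange inversion gives $G^{(m)}(0)=\alpha\prod_{l=1}^{m-1}(\alpha-m\kappa+l)$. Hence
$$\partial_i^m\partial_jg(e_j)=\alpha\prod_{l=0}^{m-1}(\alpha-m\kappa+l)\ne0\qquad\text{if }m(\kappa-1)>\alpha.$$
Fix $N$ with $N(\kappa-1)>\alpha$ and $2N\Delta>1$. By analyticity, $\partial_{v^*}^N\partial_i\partial_jg$ does not vanish identically on $O$. So there is a $\Psi\in C_c^\infty(O)$ such that $\psi:=\partial_{v^*}^N\partial_i\partial_j\Psi$ satisfies $\int g\psi\,dx\ne0$.

*Step 2: the perturbation.* Define
$$\mu(B):=\int_{t_0}^\infty\int_O1_B(t^\gamma x)\,\psi(x)\,dx\,\frac{dt}{t^2}.$$
By (R2), every measurable $f\ge0$ satisfies
$$\int_{t_0}^\infty\int_Of(t^\gamma x)\,dx\,\frac{dt}{t^2}\le\frac1c\,E_0\Big[f(Y)\int_0^\infty1_O(t^{-\gamma}Y)\frac{dt}t\Big]\le CE_0f(Y). \tag{3.3}$$
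In particular $|\mu|\le CP_0$. All one-dimensional margins of $\mu$ vanish, because $\psi$ contains derivatives in two different coordinates. So $P_\varepsilon$ is a probability law with the margins of $P_0$ for small $|\varepsilon|$.

Outside a bounded set, $\mu$ agrees with the homogeneous measure obtained by replacing $t_0$ with $0$. This proves assertion 1. For large $n$, the $\mu$-measure of the failure set is $d_n^{-1}\int g\psi\,dx$, which proves assertion 2.

*Step 3: the divergence.* For $0<s\le1$, the vector $v_s:=s^{\gamma_i}s^{-\gamma}v$ lies in the kernel of $x\mapsto Ms^\gamma x$, and $|v^*-v_s|\le Cs^\Delta$.

Let $\phi$ be bounded and measurable. The function $\phi(Ms^\gamma x)$ is constant in the direction $v_s$, and the operator $\partial_{v^*}^N-\partial_{v^*-v_s}^N$ has the factor $\partial_{v_s}$. So we may replace $\partial_{v^*}^N$ by $\partial_{v^*-v_s}^N$ in the following integral, which gives
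$$\Big|\int_O\phi(Ms^\gamma x)\psi(x)\,dx\Big|\le C\min(1,s)^{N\Delta}\int_O|\phi(Ms^\gamma x)|\,dx. \tag{3.4}$$
For $s>1$ this inequality is trivial.

Take $s=t/d_n$ and integrate with respect to $t^{-2}dt$. The Cauchy–Schwarz inequality and (3.3) yield
$$\Big|\int\phi(Md_n^{-\gamma}y)\,\mu(dy)\Big|^2\le C\int_0^\infty\min\Big(1,\frac t{d_n}\Big)^{2N\Delta}\frac{dt}{t^2}\;E_0\phi(MX)^2\le\frac C{d_n}E_0\phi(MX)^2.$$
Choosing for $\phi$ the likelihood ratio of $MX$ minus $1$ proves assertion 3.

The likelihood ratio of the whole sample therefore has second moment at most $\exp(C\varepsilon^2n/d_n)$. If $n/d_n$ is bounded, events whose $P_0$-probability tends to $0$ also have $P_\varepsilon$-probability tending to $0$. By assertion 2, no estimator is then consistent under both laws. If $n/d_n\to0$, the second moment tends to $1$, so the total variation distance tends to $0$. ∎

**Proof of Corollary 2.3.** The upper bound is attained by the constant $p_n$ or by $N(R)/n$.

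For the lower bound, choose unequal indices with spread at most $\delta$. Let $Y=W^\gamma Z$, where $W$ is standard Pareto and $Z$ is independent of $W$ and uniform on a ball with closure in $(0,\infty)^d$. Then (R1) and (R2) hold, and $P_0$ and $P_\varepsilon$ are exactly homogeneous outside a bounded set.

Choose $d_n$ such that $p_n(P_0)=3p_n/2$. For small $\varepsilon$, both laws of $X$ belong to $\mathcal P_n(\delta)$. Now apply (3.1) with $\varepsilon=c\min\{1,(np_n)^{-1/2}\}$ and $c$ small. ∎

**Proof of Theorem 2.6(2) and of the final assertions.** Order the coordinates by decreasing index, and take a basis of $\ker M$ in row echelon form. The starred versions of the basis vectors have distinct leading positions, so they are linearly independent.

The corresponding vectors $v_s$ from Step 3 form a basis of the kernel $K_s$ of $x\mapsto Ms^\gamma x$. Hence, as $s\to0$, $K_s$ converges to the span $K_0$ of the starred vectors. By assumption $K_0$ is orthogonal to $\mathbf 1:=(1,\dots,1)$. So the projection $\ell_s$ of $\mathbf 1$ onto $K_s^\perp$ tends to $\mathbf 1$.

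Choose $t_n\to\infty$ with $t_n=o(\min(n,d_n))$, and put $s=t_n/d_n$. The variable $\ell_s\cdot t_n^{-\gamma}Y$ is a linear function of $MX$. By (R1), it exceeds $1$ with probability asymptotic to $t_n^{-1}\nu\{\sum_jx_j>1\}$. The observed frequency of this event, multiplied by $t_n/d_n$, is ratio consistent.

The space $K_0$ is spanned by vectors that are supported in one class of equal indices and sum to $0$. Since $\dim K_0=\dim\ker M$, the rank of $M$ is at least the number of classes.

For group totals with one index per group, $v^*$ is the restriction of $v$ to a union of groups, so it sums to $0$. If a group contains two different indices, then $v=e_i-e_j$ satisfies the condition in part 1. ∎

**Proof of Theorem 2.7.** Take $\psi=\partial_i^N\partial_j\Psi$ with $2N\Delta>1$ and $\int g\psi\,dx\ne0$. Only the analog of (3.4) needs a new argument.

For $s\le1$ put $h_s(x):=s^{-\gamma_j}(h(s^\gamma x)-h(0))$. On $O$ we have $\partial_jh_s\ge c$. Moreover, every derivative of $h_s$ that involves $m$ differentiations in $x_i$ is $O(s^{m\Delta})$. For smooth $\phi$, the chain rule therefore gives
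$$\partial_i^N\phi(h_s)=\sum_{l=1}^Nb_l\,\phi^{(l)}(h_s),$$
where each $b_l$ and each of its derivatives is $O(s^{N\Delta})$.

Write $\phi^{(l)}(h_s)=((\partial_jh_s)^{-1}\partial_j)^l\phi(h_s)$ and integrate by parts. This yields
$$\Big|\int_O\phi(h_s)\psi\,dx\Big|\le Cs^{N\Delta}\int_O|\phi(h_s)|\,dx.$$
The inequality extends to bounded measurable $\phi$ by approximation. ∎

### 3.3. The extremal problem

Write $K(q,t):=\log|(q+t)/(q-t)|$ for the Green function of $\mathbb H$ with pole at $t>0$.

**Lemma 3.1.**

1. *For $\beta<\infty$, the function $E_\beta$ is admissible, and $E_\beta=\int K(\cdot,t)\,m_\beta(dt)$ for a finite non-zero measure $m_\beta$ on $[1,\beta]$.*
2. *Formula* (2.2) *holds.*
3. *For $\beta\in(1,\infty]$, $E_\beta$ is increasing on $(0,1]$. There it satisfies $c_\beta a\le E_\beta(a)\le a\sup_{1\le q\le\beta}(\log q)/q$ with $c_\beta>0$.*
4. *As $\beta'\uparrow\beta$, we have $\sup_{0<a\le1}(E_\beta(a)-E_{\beta'}(a))/a\to0$.*

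*Proof.* (1) We use standard potential theory, see [13]. By the Brelot–Cartan theorem, the lower semicontinuous regularization of $E_\beta$ is superharmonic.

The domain $\mathbb H\setminus[1,\beta]$ is regular for the Dirichlet problem. Let $h$ be the solution with boundary values $\log q$ on the segment and $0$ on the rest of the boundary. Every admissible function majorizes the continuous function $h$, so the regularization does too. Hence the regularization is admissible and equals $E_\beta$.

By minimality and Poisson modification, $E_\beta$ is harmonic off the segment. It is bounded by a multiple of $K(\cdot,1)$, since a large multiple is admissible. The Riesz decomposition now shows that it is a Green potential.

(2) Put $F(q):=\frac2\pi\int_0^{q/2}t^{-1}\arcsin t\,dt$ on $\mathbb H\setminus[2,\infty)$, and $W:=\operatorname{Re}F$. Then $W$ extends continuously to the closed half-plane and vanishes on the imaginary axis.

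We have $F(2)=\log2$, and $\arcsin(t\pm i0)=\pi/2\pm i\operatorname{arcosh}t$ for $t\ge1$. So $W(q)=\log q$ on $[2,\infty)$, and the normal derivative of $W$ pointing away from the slit is non-positive on both sides. Thus $W$ is superharmonic on $\mathbb H$.

Along each ray, the derivative of $W$ with respect to $\log|q|$ is $\frac2\pi\operatorname{Re}\arcsin(q/2)\in[0,1]$. Hence $0\le W\le C+\log^+|q|$, and $W(q)\ge\log q$ on $(0,2]$. So $W$ is admissible for $\beta=\infty$.

If $U$ is admissible and $\epsilon>0$, then $W-U-\epsilon\operatorname{Re}\sqrt q$ is subharmonic off the slit. Its upper limit is non-positive at every boundary point, including $\infty$. The maximum principle gives $W\le U$.

(3) Monotonicity and the lower bound follow from (1) and (2), since $K(a,t)$ increases in $a$ and $K(a,t)\ge2a/t$ for $a\le1\le t$. For the upper bound, compare with a multiple of $\operatorname{Re}q$.

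(4) If $\beta<\infty$ and $\lambda=\beta/\beta'$, then $E_{\beta'}(q/\lambda)+\operatorname{Re}q\,\log\lambda$ is admissible for $\beta$. If $\beta=\infty$, then $E_{\beta'}(q)+\operatorname{Re}q\,\sup_{t\ge\beta'}(\log t)/t$ is admissible. The assertion now follows from (3). ∎

### 3.4. The upper bound

**Lemma 3.2.** *Suppose that all indices lie in $[\gamma_*,\gamma_*+\delta]$, where $\gamma_*,\delta>0$. Then $y\mapsto Q(e^y)$ extends holomorphically to the strip $|\operatorname{Im}y|<\pi\gamma_*/\delta$, and*
$$|Q(e^y)|\le Q(e^{\operatorname{Re}y}).$$
*For real $y$, the slope $-\frac d{dy}\log Q(e^y)$ lies in $[1/(\gamma_*+\delta),1/\gamma_*]$.*

*Proof.* Fix $w$. For $|\operatorname{Im}z|<\pi/\delta$ put
$$\Lambda(z):=(\gamma_*+\delta/2)z+\log\sum_jw_je^{(\gamma_j-\gamma_*-\delta/2)z}.$$
Each summand has an argument of modulus at most $\delta|\operatorname{Im}z|/2<\pi/2$. So $\Lambda$ is holomorphic, and $e^{\Lambda(z)}=\sum_jw_je^{\gamma_jz}$. The same observation, with $\gamma_jw_j$ in place of $w_j$, shows that $\Lambda'\ne0$. Moreover,
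$$|\operatorname{Im}\Lambda(z)|\ge\gamma_*|\operatorname{Im}z|,\qquad\log\cos\frac{\delta\operatorname{Im}z}2\le\operatorname{Re}\Lambda(z)-\Lambda(\operatorname{Re}z)\le0.$$

These inequalities show that compact subsets of the strip in the lemma have compact preimages. Over that strip, $\Lambda$ is thus a proper local biholomorphism, and hence a covering. The strip is simply connected, so the real inverse $y\mapsto\log\rho(e^y,w)$ extends to a holomorphic function $z(y)$ on it.

The last inequality gives $\operatorname{Re}z(y)\ge z(\operatorname{Re}y)$, that is, $|e^{-z(y)}|\le e^{-z(\operatorname{Re}y)}$. On the real axis, $\Lambda'\in[\gamma_*,\gamma_*+\delta]$. Integration with respect to $\Phi$ proves all assertions. ∎

**Proof of Theorem 2.4: upper bound.** Write $\delta=\delta_n$ and assume $a_n/\delta\to\infty$.

*Step 1: the true tail is compatible.* By (1.3), in the range of (1.5) the count $N(v)$ is the counting process $N^*(s)$ of $n$ uniform variables, evaluated at $s=Q(v)$. Apply Doob's inequality to the martingale $(N^*(s)-ns)/(1-s)$. The probability that (1.5) fails somewhere on $2^l\le ns<2^{l+1}$ is then at most $C\omega^{-2}(1+l)^{-2}$. So for large $\omega$, the true tail is compatible with probability at least $3/4$.

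It remains to compare two compatible functions $Q_1$ and $Q_2$ with $\bar p:=\max_iQ_i(R)\ge p_n$. Put $N_i(y):=nQ_i(e^y)$.

*Step 2: the indices are close.* Choose $m_0\ge2$ such that $\omega\sqrt m(1+\log m)\le m/4$ for $m\ge m_0/2$. We claim that
$$N_1(y)\in[m_0,c_0k/2]\quad\Longrightarrow\quad\tfrac12N_1(y)\le N_2(y)\le2N_1(y), \tag{3.5}$$
and likewise with the roles exchanged.

If $N_2(y)>2N_1(y)$, take $y'>y$ with $N_2(y')=2N_1(y)$. Then $N(e^y)\ge N(e^{y'})\ge\frac32N_1(y)$, which contradicts (1.5) for $Q_1$. If $N_2(y)<N_1(y)/2$, the same argument with $y'<y$ gives $N(e^y)\le\frac58N_1(y)$, again a contradiction.

The interval on which (3.5) applies has length at least $c\log k\ge c'/\delta$. So the average slopes of $\log N_1$ and $\log N_2$ over it differ by $O(\delta)$. Let $\gamma_*$ be the smallest index that occurs in either model. By Lemma 3.2, all slopes of $-\log N_1$ and $-\log N_2$ equal $1/\gamma_*+O(\delta)$.

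*Step 3: a bounded analytic function.* Put $a:=(n\bar p)^{\delta/2}\in[a_n,1]$, and substitute
$$y=\log R-\frac{2\gamma_*}\delta\log\frac qa,\qquad q\in\mathbb H.$$
By Lemma 3.2, both $N_i$ are holomorphic functions of $q\in\mathbb H$. Put $\Omega:=\max(|q|/a,a/|q|)$. By Step 2 there is a constant $m$ with
$$\max_i|N_i|\le|q|^{2/\delta}\Omega^m\quad(q\in\mathbb H),\qquad\max_iN_i\ge q^{2/\delta}\Omega^{-m}\quad(q>0). \tag{3.6}$$
Since $|a+q|\ge\max(a,|q|)$ on $\mathbb H$, the function
$$D(q):=q^{-2/\delta}(N_1-N_2)\Big(\frac{aq}{(a+q)^2}\Big)^m$$
satisfies $|D|\le2$. Moreover, $D(a)=4^{-m}(Q_1(R)-Q_2(R))/\bar p$.

*Step 4: the extremal problem.* Fix a small $\epsilon>0$ and $\beta'\in(1+\epsilon,\beta)$. For $q\in[1+\epsilon,\beta']$ and large $n$ we have $\Omega\le\beta'/\delta$. By (3.6), $\max_iN_i$ equals $q^{2/\delta}$ up to a bounded power of $\delta$. It therefore lies in $[m_0,c_0k/2]$. Now (3.5) and (1.5) give
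$$|D(q)|\le q^{-1/\delta}\delta^{-C},\qquad q\in[1+\epsilon,\beta'].$$

Unless $D\equiv0$, the function $-\delta\log|D/2|+2\epsilon\operatorname{Re}q$ is thus admissible for $\beta'$ when $n$ is large. On $[1,1+\epsilon]$ its second term alone suffices. Evaluating at $a$, we obtain
$$\frac{|Q_1(R)-Q_2(R)|}{\bar p}\le C\exp\Big(-\frac{E_{\beta'}(a)-2\epsilon a}\delta\Big).$$

By Lemma 3.1(3) and (4), for $\beta'$ close to $\beta$ the numerator in the exponent is at least $(1-3\epsilon/c_\beta)E_\beta(a_n)$. Take for $Q_1$ the true tail and let $Q_2$ range over all compatible functions. Since $\epsilon$ is arbitrary, $\tilde p_n$ attains the stated exponent. ∎

### 3.5. The lower bound

With $G$ as in (3.2), define
$$H_f(\zeta):=\int_0^\infty G(\zeta z)f(z)\,\frac{dz}z .$$
The next lemma inverts this transform.

**Lemma 3.3.** *Fix a non-integer $\alpha>0$ and $m>\alpha+1$. There are integers $J,m'$ and constants $C$ and $\kappa_0>1$ with the following property.*

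*Let $1<\kappa\le\kappa_0$. Let $B_0$ be holomorphic near the closure of $\mathbb H$, real on $(0,\infty)$, and such that $|B_0^{(l)}|\le L$ on $\mathbb H$ for $0\le l\le J$. Put*
$$H(\zeta):=B_0(\zeta^{-1/2})\,(2+\zeta^{1/2}+\zeta^{-1/2})^{-m'}.$$
*Then $H=H_\psi$ for a real function $\psi$ that satisfies*
$$|\psi(z)|\le CL\min(z,1/z)^m,\qquad\int_0^\infty\psi(z)\frac{dz}z=\int_0^\infty z^{\alpha/\kappa}\psi(z)\frac{dz}z=0. \tag{3.7}$$

*Proof.* Put
$$A(s):=\frac{\Gamma(1-\alpha+(\kappa-1)s)}{\alpha\,\Gamma(1-s)\,\Gamma(\kappa s-\alpha)} .$$
Since $\alpha$ is not an integer, we can choose $\kappa_0$ so that the argument of the numerator stays away from the poles for $|\operatorname{Re}s|\le m+1$. By Stirling's formula there is a $J$, independent of $\kappa$, such that
$$|A(s)|\le C(1+|s|)^{J-3}e^{\pi|\operatorname{Im}s|},\qquad|\operatorname{Re}s|\le m.$$

Take an integer $m'\ge J+2m+2$. On the closure of $\mathbb H$ we have $|2+t+1/t|\ge\max(|t|,1/|t|)$. Hence $H(e^x)$ and its first $J$ derivatives in $x$ are bounded by $CLe^{-(m+1)|\operatorname{Re}x|}$ for $|\operatorname{Im}x|\le\pi$.

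Put $\tilde H(s):=\int_{\mathbb R}H(e^x)e^{-sx}dx$. Move the path to $\operatorname{Im}x=-\pi\operatorname{sign}(\operatorname{Im}s)$ and integrate by parts $J$ times. This gives
$$|\tilde H(s)|\le CL(1+|s|)^{-J}e^{-\pi|\operatorname{Im}s|},\qquad|\operatorname{Re}s|\le m.$$
We may therefore define
$$\Psi(z):=\frac1{2\pi i}\int_{\operatorname{Re}s=b}A(s)\tilde H(s)z^{-s}ds,\qquad\psi(z):=-z\Psi'(z).$$
The integral is real and does not depend on $b\in[-m,m]$. The choices $b=\pm m$ give $|\Psi|+|\psi|\le CL\min(z,1/z)^m$. In particular, the first integral in (3.7) vanishes.

Integrate by parts and substitute $\zeta z=(1-y)y^{-\kappa}$. This shows that $H_\psi(\zeta)=I(\alpha)$, where
$$I(\alpha'):=\alpha\int_0^1\Psi\big((1-y)y^{-\kappa}/\zeta\big)\,y^{-\alpha'-1}dy .$$
The function $I$ is holomorphic for $\operatorname{Re}\alpha'<\kappa m$. If $\operatorname{Re}\alpha'<1/2$, Fubini's theorem and the beta integral give
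$$I(\alpha')=\frac1{2\pi i}\int_{\operatorname{Re}s=1/2}\tilde H(s)\,\zeta^s\,\frac{\Gamma(1-\alpha+(\kappa-1)s)\,\Gamma(\kappa s-\alpha')}{\Gamma(\kappa s-\alpha)\,\Gamma(1-\alpha'+(\kappa-1)s)}\,ds .$$

The quotient has no poles for $1/2\le\operatorname{Re}s\le m$ and grows at most polynomially. So we may move the path to $\operatorname{Re}s=m$. The resulting integral is holomorphic for $\operatorname{Re}\alpha'<\kappa m$, and the identity extends to this half-plane. At $\alpha'=\alpha$ the quotient equals $1$, and Mellin inversion yields $H_\psi=H$.

Finally, by dominated convergence, the second integral in (3.7) equals $\lim_{\zeta\to\infty}\zeta^{-\alpha/\kappa}H(\zeta)=0$. ∎

**Proof of Theorem 2.4: lower bounds.** We may assume $R=1$. We may also assume $d=2$, because the second component can be split into $d-1$ equal parts.

Fix $\gamma_2\in[\gamma_-,\gamma_+)$ such that $\alpha:=1/\gamma_2$ is not an integer. Put
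$$\delta:=\delta_n,\qquad\gamma_1:=\gamma_2+\delta,\qquad\kappa:=1+\alpha\delta,\qquad a:=a_n,\qquad u:=a/\delta.$$
Fix $\epsilon\in(0,1)$ and let $\lambda:=e^{\epsilon/2}$. The constants below may depend on $\epsilon$.

If $\beta<\infty$, put $\beta':=\beta$ and $\mathcal I:=[1/2,\lambda\beta]$. If $\beta=\infty$, choose $\beta'>1$ such that $\log q\le\epsilon q/2$ for all $q\ge\beta'$, and put $\mathcal I:=[1/2,\infty)$.

*Step 1: a function that is small on the data range.* The superharmonic function $U(q):=E_{\beta'}(q/\lambda)+\epsilon\operatorname{Re}q$ satisfies
$$U(q)\ge\log q+\epsilon q/2,\qquad q\in\mathcal I.$$
On $[\lambda,\lambda\beta']$ this follows from the admissibility of $E_{\beta'}$. Elsewhere on $\mathcal I$ we have $\log q\le\epsilon q/2$.

Choose $O(1/\delta)$ points $q_l\in[\lambda,\lambda\beta']$ such that $\delta$ times their counting measure converges weakly to the image of $m_{\beta'}$ under $t\mapsto\lambda t$. For instance, take quantiles. Put
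$$B(q):=e^{-\epsilon q/\delta}\prod_l\frac{q_l-q}{q_l+q},\qquad U_n:=-\delta\log|B| .$$

The kernel $K$ is non-negative and lower semicontinuous. Hence $\liminf U_n(z_n)\ge U(z)$ whenever $z_n\to z\in\mathbb H$. By compactness there is an $r\in(0,1/4)$ such that, for large $n$,
$$U_n(z)\ge\log q+\epsilon q/4\qquad\text{for }q\in[1/2,\lambda\beta'],\ |z-q|\le r.$$
If $\beta=\infty$, the same holds for larger $q$, because $U_n(z)\ge\epsilon\operatorname{Re}z$. Cauchy's estimate now gives
$$|B(q)|+|B'(q)|\le Cq^{-1/\delta}e^{-\epsilon q/(4\delta)},\qquad q\in\mathcal I. \tag{3.8}$$

The function $K(a,t)/a$ extends to a continuous positive function on $[0,1]\times[\lambda,\lambda\beta']$. Weak convergence and Lemma 3.1 therefore give, uniformly in $a\in(0,1]$,
$$-\log B(a)\le\epsilon u+(1+o(1))\frac{E_{\beta'}(a/\lambda)}{\delta}\le\epsilon u+(1+o(1))\frac{E_\beta(a)}\delta. \tag{3.9}$$

*Step 2: two exponent measures.* Choose $\theta>0$ with $k^{1+\theta}=o(n)$ and, if $\beta<\infty$, with $\beta^\theta<\lambda$. Then choose $m>\alpha+1+\alpha/\theta$.

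Put $B_0(t):=B(at)$. On $\mathbb H$, each rational factor of $B_0$ has modulus at most $1$, and its $j$th derivative is bounded by $2\,j!\,a^j$. There are $O(1/\delta)$ such factors. By Leibniz's rule, Lemma 3.3 applies with $L=C(1+u)^J$. Let $H$ and $\psi$ be the resulting functions, and put
$$f_0(z):=\min(z,1/z)^m,\qquad f_1:=f_0+\eta\psi,\qquad\eta:=c(1+u)^{-J}.$$
Here $c$ is so small that $|\eta\psi|\le f_0/4$.

For $l=0,1$, let $\nu_l$ be the image of $b\,\alpha x^{-\alpha-1}dx\,f_l(z)\,dz/z$ under $(x,z)\mapsto(zx^\kappa,x)$. The constant $b$ is defined by $bH_{f_0}(1)=3p_n/2$, so $b\asymp p_n$. Both measures satisfy (1.1). By (3.7) they have the same parameters $\sigma_j$, with $\sigma_j^{1/\gamma_j}\asymp p_n$. Their tail functions (1.2) are
$$Q_l(v)=b\,v^{-\alpha}H_{f_l}(v^{\alpha\delta}).$$
Both values $Q_l(1)$ lie in $[p_n,2p_n]$, and
$$\tfrac14\ge\frac{Q_1(1)}{Q_0(1)}-1=\frac{\eta H(1)}{H_{f_0}(1)}\ge c(1+u)^{-J}B(a). \tag{3.10}$$

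*Step 3: two distributions.* Let $w_j:=\sigma_j(n/k)^{\gamma_j}$ be the thresholds in (M), and define $v_1$ by $np_nv_1^{-\alpha}=k^{1+\theta}$. For large $n$ we have $v_1<\min(1,w_2)$. Hence the set
$$\mathcal A:=\{x_1+x_2>v_1\}\cup\{x_1>w_1\}$$
contains the region in (M), and $\nu_l(\mathcal A)=O(k^{1+\theta}/n)\to0$.

Let $P_l$ agree with $\nu_l$ on $\mathcal A$ and put its remaining mass at the origin. Then $P_0,P_1\in\mathcal P_n(\delta)$, with failure probabilities $Q_0(1)$ and $Q_1(1)$.

On $\mathcal A\cap\{x_1+x_2\le v_1\}$ we have $z=x_1/x_2^\kappa\ge w_1/v_1^\kappa\ge ck^{\theta/\alpha}$. So this set has $\nu_l$-measure at most
$$C\,\frac kn\,k^{-\theta(m-\alpha)/\alpha}=o(1/n).$$
When bounding the total variation distance of the samples, we may therefore move its mass to the origin. After this change, $V$ has the tail $Q_l$ above $v_1$ and equals $0$ otherwise.

*Step 4: the totals cannot distinguish the two laws.* Use the coordinates $q:=av^{-\alpha\delta/2}$ and $\zeta:=v^{\alpha\delta}=(a/q)^2$, so that $np_nv^{-\alpha}=q^{2/\delta}$. The range $v>v_1$ corresponds to $q<k^{(1+\theta)\delta/2}$. For large $n$, this upper endpoint belongs to $\mathcal I$.

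By Lemma 3.2, the density of $\log V$ under $P_0$ is at least $Q_0(v)/\gamma_1\ge cb\,v^{-\alpha}$. The two densities differ by
$$\eta\,b\,\alpha\,v^{-\alpha}\big(H(\zeta)-\delta\zeta H'(\zeta)\big).$$
By (3.8), the range $q\ge1/2$ contributes to $n\chi^2$ at most
$$\frac C\delta\int_{1/2}^\infty(1+q)^2e^{-\epsilon q/(2\delta)}\frac{dq}q\longrightarrow0 .$$

On the range $q<1/2$, the likelihood ratio lies in $[3/4,5/4]$. This range contributes at most $n$ times its $P_0$-probability, which is bounded by
$$C\,2^{-2/\delta}H_{f_0}(4a^2)\longrightarrow0 .$$
The atom at $0$ has mass at least $1/2$. By the Cauchy–Schwarz inequality, it contributes at most twice the sum of the two preceding terms.

So the total variation distance between the two samples of totals tends to $0$. Combining (3.1), (3.9) and (3.10), we obtain
$$\log r_n(\delta)\ge-C-J\log(1+u)-\epsilon u-(1+o(1))\frac{E_\beta(a)}\delta .$$
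By Lemma 3.1, $E_\beta(a)/\delta\asymp u$. If $u$ is bounded, assertion 1 follows. If $u\to\infty$, divide by $E_\beta(a)/\delta$ and let first $n\to\infty$ and then $\epsilon\to0$. This gives the lower bound in assertion 2. ∎

**Proof of Corollary 2.5.** Every subsequence has a further subsequence of one of two types.

In the first type, $\delta_n$ is bounded away from $0$. Then $a_n/\delta_n$ is bounded, and $r_n(\delta_n)$ is bounded away from $0$ by Corollary 2.3.

In the second type, $\delta_n\to0$, $k^{\delta_n/2}\to\beta\in(1,\infty]$, and $a_n/\delta_n$ is either bounded or tends to $\infty$. Here Theorem 2.4 applies. ∎
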